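\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\oD}{\overline{D}}
\newcommand{\oL}{\overline{L}}
\newcommand{\lb}{\text{lb}}
\newcommand{\ub}{\text{ub}}
\allowdisplaybreaks
\begin{document}

\title{Limits of Online Learning for Timely Status Updates under Rare Long Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends updates through a non-preemptive channel whose delays are i.i.d. with an unknown distribution. It pays for the Age of Information (AoI) and pays $C$ per sample. For bounded delays, the optimality gap after $K$ samples is known to be $\mathcal{O}(\ln K/K)$. We study how far this guarantee extends. If only intervals for the first two delay moments are known, the minimax gap tends to zero if and only if the second moment is known exactly. We find its limit in closed form under a condition that requires a large sampling cost. For $C>0$, we then compare the cost up to time $T$ with that of the best policy that knows the distribution. The minimax ratio is $\Theta(T^{1/3})$ over all distributions, and $\Theta(T^{\min\{1/3,(2-p)/4\}})$ under a bound on the moment of order $0<p\leq2$. For delays bounded by $B$, in the regime $B\ll T\ll B^2/\sqrt{C}$, it is asymptotic to $c^*(B^2/(T\sqrt{2C}))^{1/3}$, where $0.369<c^*<0.371$.
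\end{abstract}

\section{Introduction}
Remote monitoring and control depend on recent measurements. The Age of Information (AoI) \cite{kaul} quantifies this need by the age of the newest sample held at the receiver. When the channel delay is random, the sensor can lower the AoI by pausing after a fast delivery, and the best pause is given by a threshold that depends on the delay distribution \cite{yates,sun}.

Several algorithms learn this threshold online. Tsai and Wang \cite{tsai} gave one for two-way delays. Tang, Chen, Sun, Wang and Song \cite{source} included a sampling cost $C$ and applied the Robbins-Monro method \cite{rm}, following Neely's approach to renewal optimization \cite{neely}. Their sensor is given intervals for the first two moments of the delay. Under the further assumption that the delay is bounded, they proved an optimality gap of $\mathcal{O}(\ln K/K)$ after $K$ samples.

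The strongest converse we know of for this model is the $\Omega(\ln K/K)$ bound of Tang \emph{et al.} \cite{tit}, for bounded delays and $C=0$. Logarithmic regret is also optimal for a Wiener source when the delay has a bounded fourth moment \cite{wiener}. These results leave open whether the moment information in \cite{source} suffices by itself, what is possible with less information, and how long learning must take when the delay bound is large. Long delays can also be handled by preemption \cite{arafa,li}, which is not available in the model of \cite{source}.

We answer these three questions. Our starting point is that delays too rare to have been observed act on the sensor as an unknown addition to its sampling cost. The contributions are the following:
\begin{itemize}
\item Under the moment assumption of \cite{source} alone, the minimax regret is linear in $K$ unless the second moment is known exactly. If it is known, the rate $\ln K/K$ holds without a delay bound. When the class contains a distribution on $[0,\sqrt{2C}]$ with the smallest allowed second moment, we find the exact limit of the minimax gap. In that case the worst-case gap of the algorithm in \cite{source} is asymptotically at least four times this limit (Theorem~\ref{thm:gap}).
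\item For $C>0$ and every horizon $T\geq\sqrt{2C}$, we determine the minimax cost ratio up to universal constants, for any delay bound and any bound on a moment of order $p\leq 2$ (Theorem~\ref{thm:ratio}). With neither bound the ratio is $\Theta(T^{1/3})$, and the exponent cannot be improved even if the distribution is fixed as $T$ grows (Corollary~\ref{coro:fixed}).
\item For delays bounded by $B$ and $B\ll T\ll B^2/\sqrt C$, we obtain the leading constant of the ratio as the value of a variational problem, which we locate within $0.4\%$ (Theorem~\ref{thm:sharp}).
\end{itemize}

Hiding a moment in an event of small probability is an idea of Bahadur and Savage \cite{bs}, and it is standard in lower bounds for mean estimation \cite{devroye}. The additional feature here is that the policy chooses how many samples to take, and hence how often it risks a long delay. The resulting tradeoff resembles the one between consistency and robustness for online algorithms with predictions \cite{purohit}.

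\section{Problem Formulation}
\subsection{System Model}
We use the model of \cite{source}. Sample $k$ is generated at time $S_k$, with $S_1=0$, and is delivered and acknowledged at time $S_k+D_k$. The delays are i.i.d. with distribution $\sP$. All delay distributions in this paper are absolutely continuous on $[0,\infty)$. A transmission cannot be interrupted. After the acknowledgment the sensor waits for $W_k\geq0$, so frame $k$ has length $L_k:=D_k+W_k=S_{k+1}-S_k$. We put $L_0=0$.

A policy $\pi$ chooses $W_k$ as a measurable function of $D_1,\dots,D_k$ and an independent random seed. It may depend on the horizon and on the class of distributions under study. Each sample costs $C\geq 0$, and we write
\[a:=\sqrt{2C}.\]

\subsection{Age of Information}
For $S_k\leq t<S_{k+1}$, the AoI is
\begin{equation}
A(t)=t-S_k+L_{k-1}\mathbf{1}\{t<S_k+D_k\}.\label{eq:age}
\end{equation}
Integrating over the frame and adding the sampling cost gives the frame cost $Y_k:=\frac12L_k^2+L_{k-1}D_k+C$.

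\subsection{Optimization Problem Formulation}
The first problem uses the moment assumption and the performance measure of \cite{source}.
\begin{assu}\label{assu}
The moments $\oD:=\E[D]$ and $M:=\E[D^2]$ satisfy $\oD_\lb\leq\oD\leq\oD_\ub$ and $M_\lb\leq M\leq M_\ub$, where the four bounds are known, positive and finite.
\end{assu}

Let $\mathcal{P}$ be the class of such distributions, assumed nonempty. Let $h^*(\sP)$ be the minimum long-run average cost, and define
\[G_K(\pi,\sP;C):=\frac{\E[\sum_{k=1}^KY_k]}{\E[\sum_{k=1}^KL_k]}-h^*(\sP),\]
with $G_K=\infty$ if the numerator is infinite.
\begin{pb}[Minimax gap]\label{pb:gap}
Determine
\[\mathcal{G}_K:=\inf_\pi\sup_{\sP\in\mathcal{P}}G_K(\pi,\sP;C).\]
\end{pb}

Without a second moment, every frame has infinite expected cost. The second problem therefore fixes a time horizon. In it we always assume $C>0$ and $T\geq a$. Let $N:=\#\{k:S_k<T\}$ and
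\[J_T(\pi,\sP):=\E\left[\int_0^TA(t)\mathsf{d}t+CN\right],\]
where the cost is infinite if $N=\infty$. Define
\[J_T^*(\sP):=\inf_\pi J_T(\pi,\sP),\quad\rho_T(\pi,\sP):=\frac{J_T(\pi,\sP)}{J_T^*(\sP)}.\]
The benchmark $J_T^*$ knows the distribution but not the future delays. For $B,\mu\in(0,\infty]$ and $0<p\leq2$, let $\mathcal{Q}$ be the class of distributions with $D\leq B$ and $\E[D^p]\leq\mu^p$. An infinite parameter removes the corresponding constraint.
\begin{pb}[Minimax ratio]\label{pb:ratio}
Determine
\[\mathcal{R}_T:=\inf_\pi\sup_{\sP\in\mathcal{Q}}\rho_T(\pi,\sP).\]
\end{pb}

\section{Problem Resolution}
Subsection A rewrites the optimality gap, and Subsection B relates rare delays to the sampling cost. Subsection C gives an algorithm for each problem. The main results are stated in Subsection D.

\subsection{A Reformulation of the Optimality Gap}
We recall the offline solution \cite{sun,source}. If $0<M<\infty$, then $h^*=\gamma^*+\oD$, attained by $W_k=(\gamma^*-D_k)^+$, where $\gamma^*$ solves $\E[\frac12\max\{D,\gamma\}^2+C]=\gamma\E[\max\{D,\gamma\}]$. Completing the square shows that $\gamma^*$ is the unique positive root of
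\begin{equation}
\gamma^2=a^2+\E\left[((D-\gamma)^+)^2\right].\label{eq:root}
\end{equation}
In particular, $a\leq\gamma^*\leq\sqrt{a^2+M}$. For $z\geq0$ define
\begin{align*}
\Phi(z):=\;&\E\left[2zD+((z-D)^+)^2\right]\\
=\;&z^2+M-\E\left[((D-z)^+)^2\right].
\end{align*}
Then $\Phi(0)=0$ and $\Phi'(z)=2\E[\max\{D,z\}]$, so
\begin{equation}
\Phi(\gamma^*)=M+2C,\qquad\Phi'(z)\geq2\max\{\oD,z\}.\label{eq:phi}
\end{equation}

Let $r_k(\gamma):=\frac12(L_k-\gamma)^2-\frac12((D_k-\gamma)^+)^2$, which is nonnegative because $L_k\geq D_k$. By \eqref{eq:root},
\begin{equation}
\E[r_k(\gamma^*)]=\E\left[\tfrac12L_k^2+C-\gamma^*L_k\right].\label{eq:rk}
\end{equation}
Since $D_k$ is independent of $L_{k-1}$, a finite gap equals
\begin{equation}
G_K(\pi,\sP;C)=\frac{\sum_{k=1}^K\E[r_k(\gamma^*)]-\oD\,\E[L_K]}{\sum_{k=1}^K\E[L_k]}.\label{eq:gap}
\end{equation}

\subsection{Rare Delays as a Sampling Cost}
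The function $\Phi$ can be estimated uniformly over $\mathcal{P}$, because its integrand grows only linearly in $D$. Apart from $\Phi$, the threshold in \eqref{eq:phi} depends only on the sum $M+2C$. The next lemma, proved in Appendix~\ref{pf:hidden}, turns this observation into a statement about all policies.
\begin{lemma}\label{lem:hidden}
Let $\sP_0\in\mathcal{P}$ have second moment $M_0$, and let $0\leq u\leq M_\ub-M_0$. For every $\pi$ and $K$,
\[\sup_{\sP\in\mathcal{P}}G_K(\pi,\sP;C)\geq G_K(\pi,\sP_0;C+u/2).\]
On the right, the waiting rule $\pi$ is unchanged, while $Y_k$ and $h^*$ are computed with sampling cost $C+u/2$.
\end{lemma}

\subsection{Proposed Online Algorithms}
\emph{Algorithm for Problem~\ref{pb:gap}.} Put $\Delta:=M_\ub-M_\lb$ and $\Gamma:=\sqrt{a^2+M_\ub}$. Policy $\pi_{\text{mid}}$ starts from $z_1=0$ and does the following in frame $k$.
\begin{itemize}
\item It sets $y_k=\max\{a,z_k\}$ and waits for $(x_k-D_k)^+$, where
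\[x_k=\tfrac12\Big(y_k+\sqrt{y_k^2+\Delta}\Big).\]
\item It sets $z_{k+1}$ to the projection of $z_k+\xi_k/((k+2)\oD_\lb)$ onto $[0,\Gamma]$, where
\[\xi_k=\tfrac12M_\lb+C-z_kD_k-\tfrac12((z_k-D_k)^+)^2.\]
\end{itemize}
The update direction of \cite{source} is $\xi_k$ with $D_k^2$ in place of $M_\lb$. Our version learns an interval that contains $\gamma^*$ and uses its midpoint.

\emph{Algorithm for Problem~\ref{pb:ratio}.} Given $x\geq a$ and $0<\theta\leq1$, policy $\pi_{x,\theta}$ waits for $(x_k-D_k)^+$, where
\begin{equation}
x_k=x+\frac{\theta Q_k}{T},\qquad Q_k:=\sum_{j=1}^k\min\{D_j,T\}^2.\label{eq:alg}
\end{equation}
The floor $x$ limits the number of samples taken before any long delay is seen. The second term slows the sensor down once one has occurred. It is similar in spirit to using the running average cost as the threshold, as in \cite{tsai}.

\subsection{Theoretic Analysis}
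For Problem~\ref{pb:gap}, let $b:=\sqrt{a^2+\Delta}$ and
\[V:=\frac{(b-a)^2}{4(a+b)},\qquad H:=\frac{3\Gamma^2}{2\oD_\lb},\]
with $V:=0$ if $\Delta=0$.
\begin{theorem}\label{thm:gap}
Let $C\geq0$.

(a) For every $\sP\in\mathcal{P}$ and $K\geq 1$,
\[G_K(\pi_{\text{mid}},\sP;C)\leq V+\frac{2H\sqrt{\Delta}}{\oD_\lb\sqrt K}+\frac{H^2(1+\ln K)}{2\oD_\lb K}.\]

(b) If $\Delta>0$, then $\liminf_{K\to\infty}\mathcal{G}_K>0$.

(c) Suppose that $\mathcal{P}$ contains a distribution $\sP_0$ on $[0,a]$ with second moment $M_\lb$. Then
\[\mathcal{G}_K=V+\mathcal{O}(K^{-1/2}).\]
Moreover, every policy with $\limsup_KG_K(\pi,\sP_0;C)\leq0$ satisfies
\begin{equation}
\liminf_{K\to\infty}\sup_{\sP\in\mathcal{P}}G_K(\pi,\sP;C)\geq\frac{(b-a)^2}{2a}\geq4V.\label{eq:consistent}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{pf:gap}. The hypothesis of (c) holds, with a scaled beta distribution, whenever $\oD_\lb^2<M_\lb<a\oD_\lb$. The algorithm of \cite{source} has gap at most $\mathcal{O}(\ln K/K)$ on each bounded distribution in $\mathcal{P}$, so \eqref{eq:consistent} applies to it. The unfavorable distributions in Theorem~\ref{thm:gap} depend on $K$.

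For Problem~\ref{pb:ratio}, let $B_T:=\min\{B,T\}$ and
\begin{gather*}
\lambda:=\frac{B_T^2}{aT},\qquad\nu:=\frac{\mu^pB_T^{2-p}}{a^2},\\
\beta(\alpha):=\min\left\{\sqrt{\lambda/\alpha},\;\sqrt\nu/\alpha\right\}.
\end{gather*}
Let $\sP_{\text{fast}}\in\mathcal{Q}$ be uniform on $[0,\min\{a,B,2^{-1/p}\mu\}]$.
\begin{theorem}\label{thm:ratio}
There are universal constants $c_1,c_2>0$ such that the following hold for all $C>0$, $T\geq a$, $B,\mu\in(0,\infty]$, $0<p\leq2$ and $1\leq\alpha\leq T/a$.

(a) If $\rho_T(\pi,\sP_{\text{fast}})\leq\alpha$, then $\sup_{\mathcal{Q}}\rho_T(\pi,\cdot)\geq c_1\beta(\alpha)$.

(b) Policy $\pi_{\alpha a,1}$ has ratio at most $c_2\alpha$ on $\sP_{\text{fast}}$, and at most $c_2(\alpha+\beta(\alpha))$ on all of $\mathcal{Q}$.

(c) Consequently, up to universal constant factors,
\[\mathcal{R}_T\asymp1+\min\{\lambda^{1/3},\nu^{1/4}\}.\]
\end{theorem}

To state the leading constant, define for a positive random variable $Z$
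\[\kappa(Z):=\sup_{t>0}\frac{\E[1-e^{-tZ}]}{\sqrt t},\quad\omega:=\inf_Z\kappa(Z)^2\,\E\left[\frac1Z\right].\]
\begin{theorem}\label{thm:sharp}
Let $C>0$, and let $\mathcal{Q}$ consist of all delay distributions on $[0,B]$. If $B/T\to0$ and $B^2/(aT)\to\infty$, then
\[\mathcal{R}_T=(c^*+o(1))\left(\frac{B^2}{aT}\right)^{1/3},\qquad c^*:=\frac{\omega^{1/3}}2.\]
Furthermore, $4e/27\leq\omega\leq\max_{t>0}(1-e^{-t})^2/t$, and hence $0.369<c^*<0.371$.
\end{theorem}

When there is no constraint on the delay, the exponent $1/3$ is unchanged if the horizon is unknown or the distribution is fixed.
\begin{corollary}\label{coro:fixed}
Let $C>0$.

(a) The thresholds $x_k=a(1+S_k/a)^{1/3}$ give ratio $\mathcal{O}((T/a)^{1/3})$, uniformly over all $\sP$ and $T\geq a$.

(b) For any family of policies $(\pi_T)$ and any positive $f(T)=o(T^{1/3})$, there is a single $\sP$ with
\[\limsup_{T\to\infty}\rho_T(\pi_T,\sP)/f(T)=\infty.\]

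(c) If $\rho_T(\pi_T,\sP_0)$ is bounded in $T$ for each $\sP_0$ of bounded support, then (b) holds for any positive $f(T)=o(T^{1/2})$.
\end{corollary}

These three results are proved in Appendices~\ref{pf:ratio}, \ref{pf:sharp} and~\ref{pf:fixed}.

\section{Examples}
First take $C=2$, $\oD_\lb=\oD_\ub=1$, $M_\lb=1.5$ and $M_\ub=33.5$. Then $a=2$, $b=6$, and Theorem~\ref{thm:gap}(c) applies. The minimax gap tends to $V=0.5$. A policy that converges to the optimum on every bounded distribution in $\mathcal{P}$ has a worst-case gap of at least $4$ in the limit. For comparison, $h^*(\sP_0)=3$.

Next, Table~\ref{tab} lists special cases of Theorem~\ref{thm:ratio}(c). A bound on a moment of order at most $2/3$ does not improve the exponent. The last row concerns bounded delays, as in \cite{source}. For $T\geq B$, a cost within a constant factor of the optimum can be guaranteed exactly when $T$ is at least of order $B^2/\sqrt C$.

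\begin{table}[h]
\centering
\caption{Order of the minimax ratio. In the first four rows, $C>0$, $p$ and $\mu$ are fixed and $T\to\infty$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\hline
Known about the delay & Order of $\mathcal{R}_T$\\\hline
Nothing & $T^{1/3}$\\
$\E[D^p]\leq\mu^p$, $0<p\leq2/3$ & $T^{1/3}$\\
$\E[D^p]\leq\mu^p$, $2/3\leq p\leq2$ & $T^{(2-p)/4}$\\
$\E[D]\leq\mu$ & $T^{1/4}$\\
$D\leq B$, with $B\leq T$ & $1+(B^2/(aT))^{1/3}$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
The delay bound in \cite{source} cannot simply be dropped. With two moment intervals alone, uniform convergence is possible only if the second moment is known exactly. With a positive sampling cost and a bound only on a moment of order below two, the best cost ratio grows polynomially in the horizon, with exponent at most $1/3$. We have not determined the limit of $\mathcal{G}_K$ outside the hypothesis of Theorem~\ref{thm:gap}(c), a closed form for $\omega$, or the leading constant of $\mathcal{R}_T$ when $B=\infty$.

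\appendices
\section{Proof of Lemma~\ref{lem:hidden}}\label{pf:hidden}
\begin{IEEEproof}
Let $v$ be the supremum, which we may assume finite. Let $\oD$ be the mean of $\sP_0$. For $0<\epsilon<1$, let $\sP_\epsilon$ give weight $1-\epsilon$ to $\sP_0$ and weight $\epsilon$ to the log-normal distribution with mean $\oD$ and second moment $M_0+u/\epsilon$. Its moments are $\oD$ and $M_0+u$, so $\sP_\epsilon\in\mathcal{P}$.

Let $\gamma_u$ be the optimal threshold for $\sP_0$ with cost $C+u/2$. By \eqref{eq:phi},
\[\Phi_\epsilon(\gamma^*(\sP_\epsilon))=M_0+u+2C=\Phi_0(\gamma_u).\]
The means agree, so $|\Phi_\epsilon-\Phi_0|\leq\epsilon\Gamma^2$ on $[0,\Gamma]$. Since $\Phi_0'\geq2\oD$, it follows that $\gamma^*(\sP_\epsilon)\to\gamma_u$ as $\epsilon\to0$.

Fix $g>\gamma_u+v$. Put $g_k=g$ for $k<K$ and $g_K=g+\oD$, and define
\begin{align*}
F(\epsilon):=\;&\E_\epsilon\Big[\sum_{k=1}^K\big(Y_k-(g+\oD)L_k\big)\Big]\\
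=\;&\sum_{k=1}^K\E_\epsilon\left[\tfrac12L_k^2+C-g_kL_k\right].
\end{align*}
The choice of $g$ gives $F(\epsilon)\leq0$ for small $\epsilon>0$. Now write
\begin{align*}
\tfrac12L_k^2-g_kL_k=\;&\left[\tfrac12D_k^2-g_kD_k-\tfrac12g_k^2\right]\\
&+\left[D_kW_k+\tfrac12(W_k-g_k)^2\right].
\end{align*}
The mean of the first bracket is larger by exactly $u/2$ under $\sP_\epsilon$ than under $\sP_0$. The second bracket is nonnegative, and $\sP_\epsilon^{\otimes K}\geq(1-\epsilon)^K\sP_0^{\otimes K}$. Hence
\[F(0)+Ku/2\leq\liminf_{\epsilon\to0}F(\epsilon)\leq0.\]
This says that $G_K(\pi,\sP_0;C+u/2)\leq g-\gamma_u$. Let $g$ decrease to $\gamma_u+v$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:gap}}\label{pf:gap}
\begin{IEEEproof}
\textit{Proof of (a):} Let $z^*$ solve $\Phi(z^*)=M_\lb+2C$, and put $y^*=\max\{a,z^*\}$. By \eqref{eq:phi}, $z^*\leq y^*\leq\gamma^*\leq\Gamma$ and
\[(\gamma^*)^2-(y^*)^2\leq\Phi(\gamma^*)-\Phi(y^*)\leq M-M_\lb\leq\Delta.\]
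Thus $\gamma^*\in[y^*,\sqrt{(y^*)^2+\Delta}]$. The midpoint $x^*$ of this interval is at least $(a+b)/2$. Its half-length is $\Delta/(4x^*)\leq\sqrt\Delta/2$. Therefore
\begin{equation}
\frac{(x^*-\gamma^*)^2}{2x^*}\leq\frac{\Delta^2}{32(x^*)^3}\leq V.\label{eq:mid}
\end{equation}

We next bound $e_k:=\E[(z_k-z^*)^2]$ by the induction used in \cite{neely,source}. Given the past, $\xi_k$ has mean $\frac12(\Phi(z^*)-\Phi(z_k))$. Also $|\xi_k|\leq\Gamma^2/2+\Gamma D_k$, so $\E[\xi_k^2]\leq9\Gamma^4/4$. Projection does not increase the distance to $z^*$, and $\Phi'\geq2\oD_\lb$. Hence
\[e_{k+1}\leq\frac{k}{k+2}e_k+\frac{H^2}{(k+2)^2}.\]
Since $e_1\leq\Gamma^2\leq H^2$ and $(k+1)(k+3)\leq(k+2)^2$, we obtain $e_k\leq H^2/k$.

The map $z_k\mapsto x_k$ is $1$-Lipschitz, so $\delta_k:=|x_k-x^*|$ satisfies $\E[\delta_k^2]\leq H^2/k$. For $L_k=\max\{D_k,x_k\}$ we have $r_k(\gamma^*)\leq\frac12(x_k-\gamma^*)^2$. This is checked separately for $D_k\leq x_k$, for $x_k<D_k<\gamma^*$, and for $D_k\geq\max\{x_k,\gamma^*\}$. Using \eqref{eq:mid} and $V\leq\sqrt\Delta/4$,
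\begin{align*}
r_k(\gamma^*)&\leq Vx^*+\tfrac12\sqrt\Delta\,\delta_k+\tfrac12\delta_k^2\\
&\leq VL_k+\sqrt\Delta\,\delta_k+\tfrac12\delta_k^2.
\end{align*}
Insert this into \eqref{eq:gap}, and use $\sum_k\E[\delta_k]\leq2H\sqrt K$, $\sum_k\E[\delta_k^2]\leq H^2(1+\ln K)$ and $\sum_k\E[L_k]\geq K\oD_\lb$.

\textit{Proof of (b):} Since $\mathcal{P}$ contains an absolutely continuous distribution, $\oD_\lb^2<M_\ub$. Let $\sP_0$ be log-normal with mean $\oD=\oD_\lb$ and second moment $M_0$ strictly between $\max\{M_\lb,\oD_\lb^2\}$ and $M_\ub$. Put $u=M_\ub-M_0$. Let $0<\gamma_0<\gamma_u$ be the optimal thresholds for $\sP_0$ with costs $C$ and $C+u/2$.

Take any policy with a finite gap under $\sP_0$. Write $\oL_k=\E_0[L_k]$ and $f_k=\E_0[r_k(\gamma_0)+r_k(\gamma_u)]$. Restricting to the event $\{D_k\leq\gamma_0\}$ gives
\[f_k\geq\eta_1:=\tfrac14(\gamma_u-\gamma_0)^2\,\sP_0(D\leq\gamma_0)>0.\]
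By \eqref{eq:rk} and Jensen's inequality, also $f_k\geq\frac12\oL_k^2-\gamma_0\oL_k$. Use the first bound if $\oL_k\leq4\gamma_0$ and the second otherwise. This gives $f_k\geq\eta_2\oL_k$, where $\eta_2:=\min\{\eta_1/(4\gamma_0),\gamma_0\}$. For the last frame, the second bound gives
\[f_K-2\oD\,\oL_K\geq\eta_2\oL_K-\tfrac12(\gamma_0+2\oD+\eta_2)^2.\]
By \eqref{eq:gap}, the gaps for the two costs add up to at least $\eta_2-\mathcal{O}(1/K)$, uniformly in the policy. Lemma~\ref{lem:hidden} yields $\liminf_K\mathcal{G}_K\geq\eta_2/2$.

\textit{Proof of (c):} Now $\sP_0$ is supported on $[0,a]$. By \eqref{eq:root}, its optimal thresholds for the costs $C$ and $C+\Delta/2$ are $a$ and $b$. For $\gamma\in\{a,b\}$, the cost is $\gamma^2/2$ and $r_k(\gamma)=\frac12(L_k-\gamma)^2$. Take a policy with a finite gap, and let $\oL=\frac1K\sum_k\E_0[L_k]\geq\oD$. With $\delta=K^{-1/2}$,
\[\oD L_K\leq\oD\gamma+\tfrac\delta2(L_K-\gamma)^2+\oD^2/(2\delta).\]
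Then \eqref{eq:gap}, Jensen's inequality and $\oD\leq\gamma\leq b$ give
\begin{equation}
G_K(\pi,\sP_0;\gamma^2/2)\geq(1-\delta)\frac{(\oL-\gamma)^2}{2\oL}-2b\delta.\label{eq:twocost}
\end{equation}
The fraction is decreasing in $\oL$ below $\gamma$ and increasing above it. At $\oL=(a+b)/2$ it equals $V$ for both values of $\gamma$. So for every $\oL$ it is at least $V$ for one of them. Lemma~\ref{lem:hidden} gives $\mathcal{G}_K\geq V-(V+2b)\delta$, and (a) gives the matching upper bound.

Finally, if $\limsup_KG_K(\pi,\sP_0;C)\leq0$, then \eqref{eq:twocost} with $\gamma=a$ forces $\oL\to a$. Applying \eqref{eq:twocost} with $\gamma=b$ and then Lemma~\ref{lem:hidden} proves \eqref{eq:consistent}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:ratio}}\label{pf:ratio}
Write $d_k:=\min\{D_k,T\}$ and
\[m_T:=\E[d_k],\quad M_T:=\E[d_k^2],\quad s:=\sqrt{a^2+M_T}.\]
We use three lemmas, proved in Appendices~\ref{pf:cost}--\ref{pf:alg}. They concern the benchmark, the converse and the algorithm, in that order.

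\begin{lemma}\label{lem:cost}
A policy with $L_k=\max\{D_k,x_k\}$, where $x_k>0$ may depend on $D_1,\dots,D_k$, satisfies
\begin{equation}
J_T\leq Tm_T+\tfrac T2\,\E\big[\max_{k\leq N}x_k\big]+\tfrac12s^2\E[N].\label{eq:threshold}
\end{equation}
For $0\leq r<T$, let $\gamma_{[r]}$ be the positive root of \eqref{eq:root} with $\min\{D,r\}$ in place of $D$. Then
\begin{gather}
(T-r)\gamma_{[r]}\leq J_T^*\leq T(m_T+s)+s^2/2,\label{eq:optfine}\\
\max\{aT,\,Ts/9\}\leq J_T^*\leq3Ts.\label{eq:optcrude}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:two}
Let $0<r<T$ and $0<q\leq1$. Let $\sP_q=(1-q)\sP_0+q\sP'$, where $\sP_0$ is arbitrary and $\sP'$ is supported on $[r,\infty)$. Let $N_0=\#\{k:S_k<T-r\}$ when $\pi$ is run under $\sP_0$. Then
\begin{subequations}
\begin{align}
J_T(\pi,\sP_0)&\geq\tfrac12(T-r)^2\,\E[1/N_0],\label{eq:two0}\\
J_T(\pi,\sP_q)&\geq\tfrac12r^2\,\E[1-e^{-qN_0}].\label{eq:twoq}
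\end{align}
If also $r\leq T/2$, $J_T(\pi,\sP_0)\leq xT$ and $q\leq x/T$, then
\begin{equation}
J_T(\pi,\sP_q)\geq qr^2T/(128x).\label{eq:twoc}
\end{equation}
\end{subequations}
\end{lemma}

\begin{lemma}\label{lem:alg}
If $D\leq B$, then policy $\pi_{x,\theta}$ has $N\leq\lceil T/x\rceil$ and
\[J_T\leq\frac{xT}2+\frac{1+\theta}2\min\{B_T^2,M_T\E[N]\}+\frac{4Ts}{\sqrt\theta}.\]
\end{lemma}

\begin{IEEEproof}
\textit{Proof of (a):} Write $\beta=\beta(\alpha)$. Every ratio is at least one, so we may assume $\beta\geq2$. Take $\sP_0=\sP_{\text{fast}}$, take $\sP'$ uniform on $[B_T/2,B_T]$, and put
\[r=\frac{B_T}2,\qquad q=\frac12\min\left\{\frac{\alpha a}T,\Big(\frac\mu{B_T}\Big)^p\right\}\leq\frac12.\]
Then $\sP_q\in\mathcal{Q}$ and $qB_T^2=\frac12(\alpha a\beta)^2$. Under $\sP_0$ we have $s\leq\sqrt2a$, so \eqref{eq:optcrude} gives $J_T(\pi,\sP_0)\leq5\alpha aT$. By \eqref{eq:twoc} with $x=5\alpha a$,
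\[J_T(\pi,\sP_q)\geq\alpha a\beta^2T/5120.\]
Under $\sP_q$ we have $s^2\leq2a^2+qB_T^2\leq(\alpha a\beta)^2$, so $J_T^*(\sP_q)\leq3\alpha a\beta T$. The ratio is at least $\beta/15360$.

\textit{Proof of (b):} Here $N\leq n:=2T/(\alpha a)$, and $M_T\leq\E[D^p]B_T^{2-p}\leq a^2\nu$. A minimum is at most the geometric mean, so
\begin{align}
\frac{\min\{B_T^2,M_Tn\}}{Ts}&\leq\min\left\{\frac{B_T\sqrt n}T,\frac{n\sqrt{M_T}}T\right\}\nonumber\\
&\leq2\beta(\alpha).\label{eq:middle}
\end{align}
Lemma~\ref{lem:alg} and \eqref{eq:optcrude} give $\rho_T\leq\alpha/2+18\beta(\alpha)+36$. Under $\sP_{\text{fast}}$ we have $M_T\leq a^2$, so the left side of \eqref{eq:middle} is at most $2$, and $\rho_T\leq\alpha/2+54$.

\textit{Proof of (c):} Let $\alpha=\max\{1,\min\{\lambda^{1/3},\nu^{1/4}\}\}$. Since $\lambda\leq T/a$, we have $\alpha\leq T/a$. Also $\beta(\alpha)\leq\alpha$, with equality if $\alpha>1$. Part (b) gives the upper bound. The lower bound is trivial if $\alpha=1$. Otherwise, a policy either has ratio above $\alpha$ on $\sP_{\text{fast}}$, or has worst-case ratio at least $c_1\alpha$ by (a).
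\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}
\begin{IEEEproof}
Eventually $B<T$, so $d_k=D_k$, $M_T=M$ and $\lambda=B^2/(aT)\to\infty$. Put $x_0=a\lambda^{1/3}$ and $n_0=T/x_0$. Then $a/B\to0$, $n_0\to\infty$, and
\begin{equation}
\frac{T}{an_0}=\frac{B\sqrt{n_0}}T=\lambda^{1/3},\qquad\frac B{\sqrt{n_0}}=a\lambda^{2/3}.\label{eq:scales}
\end{equation}

\textit{Bounds on $\omega$:} The choice $Z=1$ gives the upper bound. The maximum is attained where $e^t=1+2t$, at $t=1.2564\ldots$, and is less than $0.4073$. For the lower bound, let $\zeta=\E[1/Z]$, which we may assume finite. Since $e^{-y}\leq1/(ey)$ for $y>0$, we have $\E[1-e^{-tZ}]\geq1-\zeta/(et)$. Taking $t=3\zeta/e$ gives $\kappa(Z)^2\zeta\geq4e/27>0.4027$.

\textit{Lower bound on $\mathcal{R}_T$:} Fix $0<\epsilon<1$ and $\Lambda>1$. In Lemma~\ref{lem:two}, take $\sP_0$ uniform on $[0,\epsilon a]$, $r=(1-\epsilon)B$, and $\sP'$ uniform on $[r,B]$. For a policy $\pi$, let
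\[w=2\lambda^{-1/3}\sup_{\mathcal{Q}}\rho_T(\pi,\cdot),\qquad Z=\min\{N_0/n_0,\Lambda\}.\]
The $o(1)$ terms below do not depend on $\pi$.

By \eqref{eq:optfine}, $J_T^*(\sP_0)\leq(1+2\epsilon+o(1))aT$. Hence \eqref{eq:two0} and \eqref{eq:scales} give
\begin{equation}
\E[1/Z]\leq(1+2\epsilon+o(1))w+\Lambda^{-1}.\label{eq:low1}
\end{equation}
Next let $q=t/n_0$ with $\Lambda^{-3}\leq t\leq\Lambda$. Uniformly in $t$, we have $q\to0$ and $B\sqrt q/a\to\infty$. Under $\sP_q$, $m_T\leq a+qB$ and $s^2\leq2a^2+qB^2$. So \eqref{eq:optfine} gives $J_T^*(\sP_q)\leq(1+o(1))TB\sqrt q$. By \eqref{eq:twoq} and \eqref{eq:scales},
\[t^{-1/2}\E[1-e^{-tZ}]\leq(1+o(1))(1-\epsilon)^{-2}w.\]
For all other $t$, the left side is at most $\min\{\Lambda\sqrt t,t^{-1/2}\}\leq\Lambda^{-1/2}$. Thus
\begin{equation}
\kappa(Z)\leq(1+o(1))(1-\epsilon)^{-2}w+\Lambda^{-1/2}.\label{eq:low2}
\end{equation}
Insert \eqref{eq:low1} and \eqref{eq:low2} into $\omega\leq\kappa(Z)^2\E[1/Z]$, and take the infimum over $\pi$. Pass to the limit, and then let $\epsilon\to0$ and $\Lambda\to\infty$. This gives $\liminf2\lambda^{-1/3}\mathcal{R}_T\geq\omega^{1/3}$.

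\textit{Upper bound on $\mathcal{R}_T$:} In the definition of $\omega$, it suffices to take $Z$ bounded and bounded away from zero. Indeed, replacing $Z$ by $\min\{Z,\Lambda\}$ does not increase $\kappa$ and adds at most $1/\Lambda$ to $\E[1/Z]$. Replacing $Z$ by $\max\{Z,\delta\}$ does not increase $\E[1/Z]$ and adds at most $\sqrt\delta$ to $\kappa$, because $1-e^{-t\delta}\leq\sqrt{t\delta}$.

Fix such a $Z$. Since $\kappa(cZ)=\sqrt c\,\kappa(Z)$, we can rescale it so that $\kappa(Z)=\E[1/Z]=:w$ without changing $\kappa(Z)^2\E[1/Z]$. Thus $w^3$ can be taken arbitrarily close to $\omega$.

Now fix $0<\epsilon<1$. The policy draws $Z$ and runs $\pi_{x_0/Z,\epsilon}$. Eventually $x_0/Z\geq a$, and $N\leq n:=\lceil n_0Z\rceil$. Lemma~\ref{lem:alg}, applied given $Z$, and \eqref{eq:optcrude} yield
\begin{equation}
\rho_T\leq\frac{wx_0T}{2J_T^*}+\frac{1+\epsilon}2\cdot\frac{I}{J_T^*}+\frac{36}{\sqrt\epsilon},\label{eq:three}
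\end{equation}
where $I:=\E[\min\{B^2,M\E[N|Z]\}]$. The error terms below may depend on $Z$ and $\epsilon$, but are uniform in $\sP$.

If $s\leq x_0$, the first term in \eqref{eq:three} is at most $w\lambda^{1/3}/2$, and $I/J_T^*\leq9s\E[n]/T=\mathcal{O}(1)$. If $s>x_0$, the first term is at most $9w/2$. If $s\geq B^2/T$, then $I/J_T^*\leq9$. It remains to bound $I/J_T^*$ when $s<B^2/T$.

Call a delay long if it is at least $\epsilon B$. Let $q$ be the probability of a long delay, and let $M'=\E[D^2\mathbf{1}\{D\geq\epsilon B\}]\leq qB^2$. Since $\gamma^*\leq s=o(B)$, equation \eqref{eq:root} gives $\gamma^*\geq(1-o(1))\sqrt{M'}$. By \eqref{eq:optfine} with $r=B$,
\begin{equation}
J_T^*\geq(1-o(1))T\sqrt{M'}.\label{eq:optlong}
\end{equation}

Let $\tau$ be the smaller of $n$ and the first $k$ with $Q_k\geq\epsilon^2B^2$. From that $k$ on, each frame lasts at least $\epsilon^3B^2/T$. Hence $N\leq\tau+n_1$ with $n_1=T^2/(\epsilon^3B^2)$, and
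\[I\leq M'\E[\tau]+(M-M')\E[\tau]+\min\{B^2,Mn_1\}.\]
We bound the three terms in reverse order.
\begin{itemize}
\item The last term is at most $B\sqrt{Mn_1}=\epsilon^{-3/2}T\sqrt M=\mathcal{O}(J_T^*)$.
\item The squares of the short delays among $D_1,\dots,D_\tau$ sum to at most $2\epsilon^2B^2$. By Wald's identity, $(M-M')\E[\tau]\leq2\epsilon^2B^2$. This term is also at most $M\E[n]$. Taking the geometric mean and using \eqref{eq:optcrude} and \eqref{eq:scales},
\[\frac{(M-M')\E[\tau]}{J_T^*}\leq\left(13\epsilon\sqrt{\E[Z]}+o(1)\right)\lambda^{1/3}.\]
\item The first term vanishes if $q=0$. Otherwise, $\tau$ is at most the index of the first long delay, so $\E[\tau]\leq\E[1-(1-q)^n]/q$. Since $M'\leq B\sqrt{qM'}$,
\[M'\E[\tau]\leq B\sqrt{M'}\cdot\frac{\E[1-(1-q)^n]}{\sqrt q}.\]
If $q\geq n_0^{-1/2}$, the fraction is at most $n_0^{1/4}$. If $q<n_0^{-1/2}$, then $-n\ln(1-q)\leq(1+o(1))qn_0Z$ uniformly, so the fraction is at most $(1+o(1))\kappa(Z)\sqrt{n_0}$. By \eqref{eq:optlong} and \eqref{eq:scales}, in both cases $M'\E[\tau]/J_T^*\leq(w+o(1))\lambda^{1/3}$.
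\end{itemize}
Combining all cases in \eqref{eq:three},
\[\limsup\lambda^{-1/3}\mathcal{R}_T\leq\tfrac{1+\epsilon}2\left(w+13\epsilon\sqrt{\E[Z]}\right).\]
Let $\epsilon\to0$ with $Z$ fixed, and then let $w^3\to\omega$.
\end{IEEEproof}

\section{Proof of Corollary~\ref{coro:fixed}}\label{pf:fixed}
\begin{IEEEproof}
\textit{Proof of (a):} Let $u_k=1+S_k/a$, so that $u_{k+1}\geq u_k(1+u_k^{-2/3})$. Since $(1+y)^{2/3}\geq1+y/2$ on $[0,1]$, we have $u_{k+1}^{2/3}\geq u_k^{2/3}+1/2$. Thus $N\leq n:=2(1+T/a)^{2/3}$. As $A(t)\leq t$, we have $J_T\leq T^2/2+a^2n/2$. Together with \eqref{eq:threshold}, this gives
\begin{align*}
J_T\leq\;&Tm_T+\tfrac12aT(1+T/a)^{1/3}+\tfrac12a^2n\\
&+\tfrac12\min\{T^2,M_Tn\}.
\end{align*}
The minimum is at most $Ts\sqrt n$. Dividing by the lower bound in \eqref{eq:optcrude} proves (a).

\textit{Proof of (b) and (c):} The probability densities on $[0,\infty)$ form a complete metric space under the $L^1$ distance. For fixed $T$, the quantity $s=s_T(\sP)$ is continuous on this space. The cost $J_T(\pi_T,\cdot)$ is lower semicontinuous. To see this, cap at $i$ the cost incurred before $T$ in the first $i$ frames. Its expectation is continuous in $\sP$, and increases to $J_T$ as $i\to\infty$. Hence, for each integer $j\geq a$, the set
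\[\mathcal{U}_j=\bigcup_{T\geq j}\{\sP:J_T(\pi_T,\sP)>jf(T)\,Ts_T(\sP)\}\]
is open. If every $\mathcal{U}_j$ is dense, Baire's theorem gives a $\sP$ in all of them, and \eqref{eq:optcrude} finishes the proof.

Distributions of bounded support are dense. Fix one, $\sP_0$, and let $s_0=\sup_Ts_T(\sP_0)<\infty$. In case (b), either $\sP_0\in\mathcal{U}_j$, or $J_T(\pi_T,\sP_0)\leq xT$ for all large $T$ with $x=T^{1/3}$. In case (c), the same inequality holds with a constant $x$.

Apply \eqref{eq:twoc} with $r=T/2$, $q=x/T$, and $\sP'$ uniform on $[T/2,T]$. We obtain $J_T(\pi_T,\sP_q)\geq T^2/512$, while $s_T(\sP_q)^2\leq s_0^2+xT$. So $J_T/(Ts_T)$ at $\sP_q$ is at least a constant times $\sqrt{T/x}$, which exceeds $jf(T)$ for large $T$. Thus $\sP_q\in\mathcal{U}_j$, and $\sP_q\to\sP_0$ because $q\to0$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cost}}\label{pf:cost}
\begin{IEEEproof}
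We may assume $\E[N]<\infty$. For $k\leq N$, let $\ell_k:=\min\{S_{k+1},T\}-S_k$. Then $\sum_{k\leq N}\ell_k=T$, and \eqref{eq:age} gives
\begin{equation}
\int_0^T\!\!A(t)\mathsf{d}t=\sum_{k\leq N}\left[\tfrac12\ell_k^2+L_{k-1}\min\{D_k,T-S_k\}\right].\label{eq:area}
\end{equation}
The event $\{k\leq N\}=\{S_k<T\}$ and the length $L_{k-1}$ are determined before $D_k$ is drawn. So the cross terms in \eqref{eq:area} have total mean at most $m_T\E[S_N]\leq m_TT$. Also, Wald's identity gives $\E[\sum_{k\leq N}d_k^2]=M_T\E[N]$.

Under a threshold policy, $\ell_k\leq x_k$ or $\ell_k\leq d_k$, so $\ell_k^2\leq x_k\ell_k+d_k^2$. Summing and adding $C\E[N]$ proves \eqref{eq:threshold}. The constant threshold $s$ has $N\leq T/s+1$, which gives the upper bound in \eqref{eq:optfine}. Since $m_T\leq s\leq\sqrt2T$, the upper bound in \eqref{eq:optcrude} follows.

For the lower bounds, take any policy. Let $\gamma=\gamma_{[r]}$ and $N'=\#\{k:S_k<T-r\}$. For $k\leq N'$ we have $\ell_k\geq\min\{D_k,r\}$, and so
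\[\ell_k^2+a^2\geq2\gamma\ell_k+\left[((\min\{D_k,r\}-\gamma)^+)^2+a^2-\gamma^2\right].\]
The bracket has mean zero. By Wald's identity, so does its sum over $k\leq N'$. Since $\sum_{k\leq N'}\ell_k\geq T-r$, we obtain $J_T\geq(T-r)\gamma$.

Taking $r=0$ gives $J_T^*\geq aT$. For $r=T/2$, Minkowski's inequality and \eqref{eq:root} give
\[\tfrac12\sqrt{M_T}\leq\E[\min\{D,r\}^2]^{1/2}\leq2\gamma,\]
so $J_T^*\geq T\sqrt{M_T}/8$. Hence $Ts\leq T(a+\sqrt{M_T})\leq9J_T^*$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:two}}\label{pf:two}
\begin{IEEEproof}
Under $\sP_0$, if $N_0$ is finite, then $\sum_{k\leq N_0}\ell_k\geq T-r$. The Cauchy-Schwarz inequality and \eqref{eq:area} give \eqref{eq:two0}.

To generate the run under $\sP_q$, keep the same seed and delays, mark each index independently with probability $q$, and replace each marked delay by a draw from $\sP'$. Let $i$ be the first marked index. It is independent of $N_0$, and the two runs share the times $S_1,\dots,S_i$. If $i\leq N_0$, then $S_i<T-r$, so the second run has $\ell_i\geq r$ and costs at least $r^2/2$. This event has probability $\E[1-(1-q)^{N_0}]\geq\E[1-e^{-qN_0}]$, which proves \eqref{eq:twoq}.

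Under the additional hypotheses, \eqref{eq:two0} gives $\E[1/N_0]\leq8x/T$. By Markov's inequality, $N_0\geq T/(16x)$ with probability at least $1/2$. Since $1-e^{-y}\geq y/2$ on $[0,1]$, we get $\E[1-e^{-qN_0}]\geq qT/(64x)$. Now \eqref{eq:twoc} follows from \eqref{eq:twoq}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:alg}}\label{pf:alg}
\begin{IEEEproof}
Each frame lasts at least $x$, so $N\leq\lceil T/x\rceil$. Let $y:=\E[Q_N]=M_T\E[N]$. Since $x\geq a$ and $T\geq a$, we have $a^2N/2\leq aT$. Then \eqref{eq:alg} and \eqref{eq:threshold} give
\begin{equation}
J_T\leq\frac{xT}2+\frac{1+\theta}2y+2Ts.\label{eq:algcost}
\end{equation}
The first $N-1$ frames end before $T$, and $L_k\geq\theta Q_k/T$. So $\sum_{k\leq N}Q_{k-1}\leq T^2/\theta$, where $Q_0=0$. Moreover,
\[Q_N^2=\sum_{k\leq N}\left(2Q_{k-1}d_k^2+d_k^4\right).\]
Here $d_k\leq B_T$, and $d_k$ is independent of $Q_{k-1}\mathbf{1}\{k\leq N\}$. Therefore
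\[y^2\leq\E[Q_N^2]\leq2M_TT^2/\theta+B_T^2y.\]
This gives $y\leq B_T^2+Ts\sqrt{2/\theta}$, and hence $y\leq\min\{B_T^2,y\}+Ts\sqrt{2/\theta}$. Substitute this into \eqref{eq:algcost} and use $2+\sqrt{2/\theta}\leq4/\sqrt\theta$.
\end{IEEEproof}

\end{document}
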